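\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newcommand{\W}[1]{\ensuremath{\mathrm{W}[#1]}}
\newcommand{\FPT}{\ensuremath{\mathrm{FPT}}}
\newcommand{\plp}[2]{\textsc{#1-#2-PLP}}
\newcommand{\wiw}[2]{\textsc{#1-#2-PLP-WIW}}
\newcommand{\MC}{\textsc{Maximum Coverage}}
\newcommand{\AP}{\textsc{Additive Penalty}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\N}{\mathbb{N}}

\title{Parameterized Complexity and Approximability of Probabilistic Lobbying
with Unbounded Discretization and Issue Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In probabilistic lobbying, an actor pays voters to raise the probabilities with
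which they support each of $n$ issues. Binkele-Raible et al.\ proved that voter
bribery under average majority is \W2-complete when both the budget per issue
and the discretization level are parameters. We prove \W2-completeness for the
budget per issue alone. For the total budget $B$, the problem is \W1-complete,
and the best exponent of its running time is $\Theta(\sqrt B)$ under the
Exponential Time Hypothesis. With issue weights, voter bribery parameterized by
the budget per issue is equivalent to \MC, deterministically for unary weights
and under randomized reductions for binary weights. Finally, we locate the
parameterized approximation threshold of the weighted problem. Let $\opt$ be the
least sufficient budget per issue. For every fixed $\delta\in(0,1]$, a factor of
$\Oh(\opt^{\Oh(1/\delta)}n^\delta)$ is achievable in polynomial time. A factor of
$g(\opt)\,n^{o(1)}$, with computable bounds, is not achievable even in
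fixed-parameter time, unless $\FPT=\W1$.
\end{abstract}

\section{Introduction}

\subsection{Motivation and Informal Description of the Problems}

A donation rarely buys a vote outright, but it may make that vote more likely.
Binkele-Raible, Erd\'elyi, Fernau, Goldsmith, Mattei, and Rothe~\cite{BEF}
modeled this by giving each voter a probability of supporting each issue. An
actor, The Lobby, can raise these probabilities in discrete steps at known
prices. Under \emph{microbribery} it pays for one voter and one issue at a time.
Under \emph{voter bribery}, the money given to a voter is split evenly among all
issues. Whether an issue passes is decided by one of two criteria:
\begin{enumerate}
\item \emph{strict majority}, where more than half of the voters need a
probability above a threshold, and
\item \emph{average majority}, where the mean probability must be above the
threshold.
\end{enumerate}
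The Lobby wants either all issues to pass, or a set of issues of sufficient
total weight.

The classification in~\cite{BEF} is complete for strict majority without
weights. The other cases involve two kinds of summation. Average majority adds
up steps, and the parameterized upper bounds for voter bribery in~\cite{BEF}
therefore need the number of steps, the \emph{discretization level}, as an
additional parameter. Issue weighting adds up weights over all issues. This
paper studies what these two sums do to the complexity of lobbying.

\subsection{Organization of This Paper and a Brief Overview of Results}

Sections~\ref{sec:model} and~\ref{sec:notions} contain the definitions.
Section~\ref{sec:param} proves the results in Table~\ref{tab:results}, which
settle every question mark in Tables~1 and~2 of~\cite{BEF}.\footnote{Numbers of
tables and theorems refer to the version dated February 21, 2011.} The
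discretization level can be dropped from the \W2-completeness theorem
\cite[Theorem~5.5]{BEF}. It cannot be dropped from the tractability theorem
\cite[Theorem~5.1]{BEF} unless $\FPT=\W1$. Moreover, for the budget per issue,
weighted voter bribery reduces to its simplest special case, \MC. That reduction
uses randomness if the weights are binary.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{|l|l||c|c||c|}
\hline
Problem & Parameter & In \cite{BEF} & Here & Stated in\\ \hline\hline
\plp{VB}{AM} & budget per issue & \W2-hard & \W2-complete & \ref{thm:w2}\\ \hline
\plp{VB}{AM} & budget & open & \W1-complete & \ref{thm:budget}\\ \hline
\wiw{VB}{AM} & budget & open & \W1-complete & \ref{thm:budget}\\ \hline
\wiw{VB}{Y} & budget per issue & \W2-hard & equivalent to & \ref{thm:mc}\\
 & & & \MC$^*$ & \\ \hline
\wiw{VB}{Y} & budget per issue & in \W2 & \W1-complete & \ref{thm:obj}\\
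 & and objective & (for SM) & & \\ \hline
\wiw{MB}{Y} & budget per issue & open & \FPT & \ref{prop:mb}\\ \hline
\end{tabular}
\caption{Results for $\mathrm Y\in\{\mathrm{SM},\mathrm{AM}\}$.
$^*$Under randomized reductions if the weights are binary.}
\label{tab:results}
\end{table}

Section~\ref{sec:approx} is concerned with minimizing the budget for weighted
voter bribery, where~\cite{BEF} asks for a logarithmic approximation. Up to
factors depending only on the optimal budget per issue, we achieve the ratio
$n^\delta$ for every fixed $\delta>0$, and we rule out $n^{o(1)}$ in
fixed-parameter time unless $\FPT=\W1$. The exponent of our running time is
$\Oh(1/\delta)$. Under the Exponential Time Hypothesis (ETH) it has to be
$\Omega(1/\sqrt\delta)$.

\subsection{Related Work}

The complexity of lobbying was first studied by Christian et al.~\cite{CFRS},
who proved the deterministic problem \W2-complete. Bredereck et al.~\cite{BCH}
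analyzed that problem under many further parameters.

Sums of few numbers have their own literature. Abboud, Lewi, and
Williams~\cite{ALW} placed $k$-\textsc{Sum} on numbers of size $n^{2k}$ in \W1.
Their ``squaring trick'' turns a sum into conditions on pairs, and it is the
basis of our Lemma~\ref{lem:penalty}. We use it to partition the possible
solutions for many sums simultaneously, which allows us to count violated
constraints exactly. The lower bounds in Theorem~\ref{thm:budget} adapt known
reductions for sum problems~\cite{ALW,PW}; see also Lokshtanov et al.~\cite{LSS}
on the closely related multidimensional knapsack problem. Bonnet, Paschos, and
Sikora~\cite{BPS} point out that \MC\ is not known to lie in any class \W t.
Related classes defined by majority gates were studied by Fellows et
al.~\cite{FFH}.

Weighted voter bribery contains the partial set multi-cover problem. For that
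problem, Shi et al.~\cite{SRZ} give a bicriteria algorithm, which may miss the
objective. Ran, Shi, and Zhang~\cite{RSZ}, building on Manurangsi~\cite{Man},
exclude the ratio $n^{1/(\log\log n)^c}$ for some constant $c$ under ETH. This
already speaks against a logarithmic approximation in polynomial time. Our lower
bound has a weaker hypothesis and a larger ratio, and it applies to
fixed-parameter algorithms. Its gap comes from Lin's idea for the biclique
problem~\cite{Lin}. Our algorithm repeatedly passes to the neighborhood of a
guessed member of the solution, an idea familiar from algorithms for dense
subgraphs~\cite{BCC}.

\section{Models for Probabilistic Lobbying}
\label{sec:model}

\subsection{Bribery Methods, Evaluation Criteria, and Problems}

We use the model of~\cite{BEF}. There are $m$ voters, $n$ issues, a
discretization level $k\ge0$, and a rational threshold $t\in[0,1)$. Voter $i$
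supports issue $j$ with probability $\ell_{i,j}/(k+1)$, where
$\ell_{i,j}\in\{0,\dots,k+1\}$ is the initial \emph{step}. A cost matrix lists
the price $c_{i,j}[\ell]\in\N$ of moving to each step $\ell\ge\ell_{i,j}$. Prices
are nondecreasing in $\ell$ and vanish only for $\ell=\ell_{i,j}$. Thus $k$ is
given in unary. Other numbers are binary unless we say otherwise. The input
length is denoted by $L$.

In microbribery (MB), The Lobby pays for each pair $(i,j)$ separately. In voter
bribery (VB), a \emph{bribe} is a vector $x\in\N^m$. Voter $i$ receives $nx_i$
dollars and moves, on every issue, to the highest step of price at most $x_i$.
The \emph{size} of the bribe is $|x|=\sum_ix_i$. A budget $B$ pays for exactly
the bribes of size at most
\[
b=\lfloor B/n\rfloor,
\]
the \emph{budget per issue}. The criteria of strict majority (SM) and average
majority (AM) are as in the introduction. For
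$\mathrm X\in\{\mathrm{MB},\mathrm{VB}\}$ and
$\mathrm Y\in\{\mathrm{SM},\mathrm{AM}\}$, we have the following problem.

\begin{description}
\item[Name:] \wiw{X}{Y} (probabilistic lobbying with issue weighting).
\item[Given:] Probabilities, prices, and a threshold as above, a budget $B$,
positive integer weights $w_1,\dots,w_n$, and a positive integer objective $O$.
\item[Question:] Can The Lobby, using method X within budget $B$, win issues of
total weight at least $O$ under criterion Y?
\end{description}

A bribe that reaches the objective is \emph{successful}. We assume
$O\le\sum_jw_j$, as the answer is otherwise negative. The problem \plp{X}{Y} is
the case of unit weights and $O=n$.

\subsection{Gains and Demands}

Under both criteria, a bribe $x$ wins issue $j$ if and only if
\begin{equation}\label{eq:win}
\sum_{i=1}^m g_{i,j}(x_i)\ge D_j .
\end{equation}
For AM, the \emph{gain} $g_{i,j}(x_i)$ is the number of steps that voter $i$
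advances, and the \emph{demand} $D_j$ is the number of steps initially missing.
For SM, the gain is $1$ if the payment lifts the voter over the threshold and
$0$ otherwise, and $D_j$ is the number of supporters initially missing. Gains
are nondecreasing functions with $g_{i,j}(0)=0$ and values at most $k+1$.

\begin{example}
Let $m=2$, $k=9$, and $t=1/2$, and let the voters start at steps $3$ and $6$ on
some issue. Under AM the steps must sum to at least $11$, so the demand is $2$.
If the first voter's prices for steps $4,5,6$ are $1,1,3$, then $x_1=1$ has gain
$2$ and wins the issue.
\end{example}

All our hardness proofs use the following converse.

\begin{lemma}\label{lem:realize}
Given integers $A\ge1$ and $\Pi\ge2$, a matrix $a\in\{0,\dots,A\}^{m\times n}$,
and demands $1\le D_j\le mA$, one can construct probabilities and prices for $2m$
voters and $n$ issues, with $k=A-1$ and $t=1/2$, such that a bribe $x$ with
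$|x|<\Pi$ wins issue $j$ under AM if and only if
\[
\sum_{i\le m,\ x_i\ge1}a_{i,j}\ge D_j .
\]
If $A=1$, the same holds under SM. The construction takes time polynomial in
$m$, $n$, $A$, and $\log\Pi$.
\end{lemma}

\begin{proof}
Voter $i\le m$ starts at step $0$ on issue $j$. The steps $1,\dots,a_{i,j}$ have
price $1$, and all higher steps have price $\Pi$. The other $m$ voters start at
steps that sum to $mA-D_j+1$, and each of their higher steps has price $\Pi$. The
average probability exceeds $1/2$ exactly if all steps sum to more than $mA$,
that is, if the total gain is at least $D_j$. For $A=1$ all probabilities are
$0$ or $1$, and the two criteria agree.
\end{proof}

\section{Complexity-Theoretic Notions}
\label{sec:notions}

For \FPT, parameterized reductions, and the classes \W t, see~\cite{CFK}.
Functions of the parameter are computable and, without loss of generality,
nondecreasing. A \emph{randomized} parameterized reduction always maps
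yes-instances to yes-instances, and maps each no-instance to a no-instance with
probability at least $3/4$.

\textsc{Clique} and \textsc{Multicolored Clique} are \W1-complete. So is the
question of whether a given single-tape nondeterministic Turing machine accepts
within a given number of steps, this number being the parameter~\cite{CCDF}. We
also need the following problem.

\begin{description}
\item[Name:] \MC.
\item[Given:] A family of subsets of a finite universe, and $\Lambda\in\N$.
\item[Parameter:] A positive integer $r$.
\item[Question:] Are there at most $r$ sets that leave at most $\Lambda$ elements
uncovered?
\end{description}
Its case $\Lambda=0$ is \textsc{Set Cover}, which is \W2-complete.

By the sparsification lemma~\cite{IPZ} and the usual linear reduction from
3-\textsc{Sat}, ETH implies the first of the following statements.
\begin{description}
\item[(E1)] For some $\varepsilon>0$, \textsc{1-in-3-Sat} with at most $v$
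variables and at most $v$ clauses cannot be solved in time
$\Oh(2^{\varepsilon v})$.
\item[(E2)] For some $\varepsilon>0$ and every sufficiently large constant
$\kappa$, cliques of size $\kappa$ in $\nu$-vertex graphs cannot be detected in
time $\Oh(\nu^{\varepsilon\kappa})$.
\end{description}
The second is a standard consequence of the first. Split the clauses into
$\kappa$ blocks, take the at most $3^{\lceil v/\kappa\rceil}$ solutions of each
block as vertices, and join consistent solutions of different blocks.

\section{Parameterized Complexity Results}
\label{sec:param}

Voter bribery with $b=0$ is trivial, so let $b\ge1$. Since gains are
nondecreasing, it suffices to consider bribes of size exactly $b$.

We write such a bribe as a sequence of \emph{coins}. A coin is a pair $(i,h)$
with $1\le i\le m$ and $1\le h\le b$, and stands for the $h$th dollar per issue
paid to voter $i$. Its \emph{worth} for issue $j$ is
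\[
a_j(i,h)=g_{i,j}(h)-g_{i,j}(h-1)\in\{0,\dots,k+1\}.
\]
A sequence of $b$ coins is \emph{admissible} if its first coin has $h=1$ and the
successor of any coin $(i,h)$ is either $(i,h+1)$ or some $(i',1)$ with $i'>i$.
Admissible sequences correspond bijectively to bribes of size $b$. The total
worth $\sigma_j$ of the sequence for issue $j$ is the left-hand side
of~\eqref{eq:win}.

\subsection{Voter Bribery}

Our upper bounds for the budget per issue go through an auxiliary problem.

\begin{description}
\item[Name:] \AP.
\item[Given:] Disjoint finite sets $E_1,\dots,E_r$, relations
$R_{i,i'}\subseteq E_i\times E_{i'}$ for $i<i'$, numbers $M,\Lambda\in\N$, and a
list of \emph{tests} $(a_j,\varphi_j)$, where
$a_j:\bigcup_iE_i\to\{0,\dots,M\}$ and $\varphi_j:\{0,\dots,rM\}\to\N$. Functions
are given as tables, and all numbers are unary.
\item[Parameter:] $r$.
\item[Question:] Are there $e_i\in E_i$, with $(e_i,e_{i'})\in R_{i,i'}$ for all
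$i<i'$, such that
$\sum_j\varphi_j\bigl(a_j(e_1)+\dots+a_j(e_r)\bigr)\le\Lambda$?
\end{description}

\begin{lemma}\label{lem:penalty}
There is a parameterized reduction from \AP\ to \MC\ that preserves $\Lambda$.
\end{lemma}

\begin{proof}
By padding, assume $r\ge2$ and $M\ge1$. Let $d$ be least with $r^d>M$. For
$0\le a\le M$, let $\langle a\rangle\in\{0,\dots,r-1\}^d$ be the vector of
base-$r$ digits of $a$.

A \emph{signature} is a pair $(C,G)$, where $C\in\{0,\dots,r^2-1\}^d$ and $G$ is
a symmetric $r\times r$ matrix over $\{0,\dots,dr^2\}$, such that
$C\cdot C=\sum_{i,i'}G_{i,i'}$. Its \emph{value} is $\sum_{h=0}^{d-1}C_hr^h$. A
tuple $(u_1,\dots,u_r)$ of digit vectors \emph{matches} the signature if
\begin{align}
u_i\cdot u_i=G_{i,i}\quad\text{and}\quad u_i\cdot C&=\sum_{i'}G_{i,i'}
 &&\text{for all } i,\label{eq:unary}\\
u_i\cdot u_{i'}&=G_{i,i'} &&\text{for all } i<i'.\label{eq:binary}
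\end{align}
Every tuple matches the signature formed by its sum and its Gram matrix. It
matches no other signature, since a match determines $G$ and implies
\[
\Bigl\|\sum_iu_i-C\Bigr\|^2=\sum_{i,i'}G_{i,i'}-2\sum_{i,i'}G_{i,i'}+C\cdot C=0 .
\]
The value of the matched signature is the sum of the $r$ encoded numbers.

There are at most $r^{2d}(dr^2+1)^{r^2}$ signatures. We have $r^d\le rM$ and
$d\le1+\log_2M$, and $(\ln M)^h\le h!\,M$ for every $h$. Hence the number of
signatures is at most $f(r)M^3$ for a computable function $f$.

The instance of \MC\ has $r'=r+\binom r2$ groups of sets. Group $i$ has a set
$S_e$ for each $e\in E_i$. Group $\{i,i'\}$, for $i<i'$, has a set $S_{e,e'}$ for
each $(e,e')\in R_{i,i'}$. The universe consists of the following elements.
\begin{enumerate}
\item For each group, $\Lambda+1$ elements that lie exactly in the sets of this
group.
\item For all $i\ne i'$ and $e\in E_i$, $\Lambda+1$ elements that lie exactly in
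$S_e$ and in those sets of group $\{i,i'\}$ whose component from $E_i$ differs
from $e$.
\item For each test $j$ and each signature of value $\sigma\le rM$, exactly
$\varphi_j(\sigma)$ elements. For $e\in E_i$, they lie in $S_e$ if and only if
$u_i=\langle a_j(e)\rangle$ violates~\eqref{eq:unary}. For $(e,e')\in R_{i,i'}$,
they lie in $S_{e,e'}$ if and only if $u_i=\langle a_j(e)\rangle$ and
$u_{i'}=\langle a_j(e')\rangle$ violate~\eqref{eq:binary}.
\end{enumerate}
The new parameter is $r'$, and the construction takes fixed-parameter time.

A solution must cover all elements of the first two kinds. The first kind forces
it to take exactly one set from each group. Let $S_{e_1},\dots,S_{e_r}$ be its
sets from groups $1,\dots,r$. The second kind is then covered if and only if the
set from each group $\{i,i'\}$ is $S_{e_i,e_{i'}}$. So the choices that cover the
first two kinds correspond to the tuples that satisfy all relations.

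For such a choice, an element of the third kind belonging to test $j$ is
uncovered if and only if
$(\langle a_j(e_1)\rangle,\dots,\langle a_j(e_r)\rangle)$ matches its signature.
Exactly $\sum_j\varphi_j(\sum_ia_j(e_i))$ elements are therefore uncovered.
\end{proof}

\begin{theorem}\label{thm:w2}
\plp{VB}{AM} (parameterized by the budget per issue) is \W2-complete.
\end{theorem}

\begin{proof}
Hardness is \cite[Corollary~5.4]{BEF}. For membership, let $E_1$ consist of the
coins $(i,1)$, and let $E_2,\dots,E_b$ be copies of the set of all coins. The
relations between consecutive sets express admissibility, and the other
relations contain all pairs. For issue $j$, use the worth $a_j$, and set
$\varphi_j(\sigma)=1$ if $\sigma<D_j$ and $\varphi_j(\sigma)=0$ otherwise. With
$M=k+1$ and $\Lambda=0$, this is an equivalent instance of \AP, of size
polynomial in $L$ and $b$. Lemma~\ref{lem:penalty} maps it to an instance of
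\textsc{Set Cover}.
\end{proof}

We turn to the total budget, for which strict majority is fixed-parameter
tractable \cite[Theorem~5.2]{BEF}.

\begin{theorem}\label{thm:budget}
\plp{VB}{AM} and \wiw{VB}{AM} (parameterized by the budget) are \W1-complete.
Both can be solved in time $L^{\Oh(\sqrt B)}$. Under ETH, neither can be solved
in time $f(B)L^{o(\sqrt B)}$ for any $f$.
\end{theorem}

\begin{proof}
We prove the upper bounds with weights and the lower bounds without.

Since $b\ge1$, we have $n\le B$. A reduction can thus list all sets of issues of
weight at least $O$. It outputs a single-tape machine that guesses an admissible
sequence of $b$ coins, one per cell. For each issue $j$, the machine sweeps the
tape, computes $\sigma_j\le b(k+1)$ in its finite control, and remembers whether
$\sigma_j\ge D_j$. It accepts if the set of issues won is on the list. The
machine has size $2^B(LB)^{\Oh(1)}$ and makes $\Oh(nb)=\Oh(B)$ steps. This proves
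membership in \W1.

For the algorithm, note that $\min\{b,n\}\le\sqrt B$. If $b\le\sqrt B$, try all of
the at most $m^b$ bribes of size $b$. Otherwise, process the voters one at a
time, and store for each vector of total gains the least size that achieves it.
There are at most $(m(k+1)+1)^n$ vectors, and only payments that occur in the
cost matrix need to be tried.

For the lower bounds, consider nonempty sets
$U_1,\dots,U_r\subseteq\{0,\dots,M\}^d$ and a target $\tau\in\{0,\dots,M\}^d$. We
want to decide whether $\tau=u_1+\dots+u_r$ for some $u_i\in U_i$. Take a voter
for each pair $(i,u)$ with $u\in U_i$, and the following issues.
\begin{itemize}
\item For each $i$, an issue of demand $1$ on which the voters $(i,\cdot)$ have
gain $1$ and all others have gain $0$.
\item For each coordinate $h$, an issue of demand $\tau_h+r$ with gains $u_h+1$,
and an issue of demand $rM-\tau_h+r$ with gains $M-u_h+1$.
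\end{itemize}
Apply Lemma~\ref{lem:realize} with $A=M+1$ and $\Pi=r+1$, and set $B=r(r+2d)$, so
that $b=r$. The first $r$ issues force The Lobby to pay exactly one voter for
each $i$. The two issues of coordinate $h$ then say that the sum in this
coordinate is at least $\tau_h$ and at most $\tau_h$. So the lobbying instance is
equivalent to the given one.

To encode \textsc{Multicolored Clique} with $\kappa$ colors, number the vertices
$1,\dots,M$, and assume that any two colors are joined by some edge. Use one
coordinate, with target $M$, for each ordered pair of distinct colors. There is
one set of vectors for each color and one for each unordered pair of colors. A
vertex $y$ of color $i$ gives the vector with entry $y$ in all coordinates
$(i,i')$. An edge $\{y,y'\}$ between colors $i$ and $i'$ gives the vector with
$M-y$ in coordinate $(i,i')$ and $M-y'$ in coordinate $(i',i)$. All other entries
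are zero. The target is reached exactly if the chosen edges join the chosen
vertices. As $B$ depends only on $\kappa$, this proves \W1-hardness.

Finally, fix $r$ and take a formula as in (E1). Split the variables into $r$
groups and the clauses into $d=r$ blocks, each of size at most $\lceil v/r\rceil$.
Each assignment to group $i$ gives a vector in $U_i$. Its $h$th coordinate has one
base-$4$ digit for each clause of block $h$, counting the literals of that clause
which the assignment makes true. No carries occur when one vector from each set
is added. So the formula is solvable exactly if the target with all digits equal
to $1$ can be reached. Here $B=3r^2$, and for large $v$ the instance has size and
construction time $2^{\Oh(v/r)}$, with an absolute constant in the exponent. For
large enough $r$, a running time of $f(B)L^{o(\sqrt B)}$ contradicts (E1).
\end{proof}

\subsection{Probabilistic Lobbying with Issue Weighting}

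\MC\ is the case of weighted voter bribery with a single price, gains in
$\{0,1\}$, unit demands, and unit weights. The next theorem shows that this case
captures the whole problem.

\begin{theorem}\label{thm:mc}
Let $\mathrm Y\in\{\mathrm{SM},\mathrm{AM}\}$. With unary weights, \wiw{VB}{Y}
(parameterized by the budget per issue) is equivalent to \MC\ under parameterized
reductions. With binary weights, it reduces to \MC\ by a randomized parameterized
reduction.
\end{theorem}

\begin{proof}
To reduce from \MC, apply Lemma~\ref{lem:realize} to the incidence matrix, with
sets as voters and elements as issues. Use unit demands and weights, $b=r$,
$\Pi=r+1$, and $O=n-\Lambda$. (If $\Lambda\ge n$, the instance is trivial.)

For the converse, use coins as in Theorem~\ref{thm:w2}. Put
$\Lambda=\sum_jw_j-O$. Let $z_j=1$ if $\sigma_j<D_j$, and $z_j=0$ otherwise. A bribe
is successful if and only if
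\begin{equation}\label{eq:lost}
\sum_jw_jz_j\le\Lambda .
\end{equation}
With unary weights this is an instance of \AP, and Lemma~\ref{lem:penalty}
applies.

With binary weights, we first replace the inequality by a choice among few
equations, as in~\cite{NLZ}. Let $H$ be least with $2^H>\sum_jw_j+2n$. For
$0\le s\le H$, put
\[
\Delta_s=\lfloor\Lambda/2^s\rfloor-\sum_j\lfloor w_j/2^s\rfloor z_j .
\]
Let $Q$ consist of the pairs $(0,u)$ with $0\le u<n$ and the pairs $(s,u)$ with
$0\le s\le H$ and $n\le u<2n$. We claim that~\eqref{eq:lost} holds if and only if
$\Delta_s=u$ for some $(s,u)\in Q$.

Indeed, \eqref{eq:lost} says that $\Delta_0\ge0$. It also follows from
$\Delta_s\ge n$, because then
\[
\sum_jw_jz_j\le2^s\Bigl(\sum_j\lfloor w_j/2^s\rfloor z_j+n\Bigr)\le\Lambda .
\]
Conversely, if $0\le\Delta_0<n$ we are done. If $\Delta_0\ge n$, take the largest
$s$ with $\Delta_s\ge n$. Since $\Delta_H=0$, we have $s<H$, and
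$\Delta_s\le2\Delta_{s+1}+1<2n$. This proves the claim.

Next we shorten the numbers by hashing, as in~\cite{ALW}. Draw primes
$\pi_0,\dots,\pi_b$ independently and uniformly from the first $4m|Q|H$ primes.
They are polynomially bounded in $L$. A nonzero number $\Delta_s-u$ has absolute
value below $2^H$, and so has fewer than $H$ prime divisors. The probability that
all $\pi_h$ divide it is at most $(4m|Q|)^{-(b+1)}$. There are at most $m^b|Q|$
choices of a bribe and a pair $(s,u)$. Hence, with probability at least $3/4$,
every choice for which all $\pi_h$ divide $\Delta_s-u$ has $\Delta_s=u$.

It remains to express this divisibility. Add to the coins one set from which
$(s,u)\in Q$ is chosen and, for each $h$, one set from which a quotient
$y_h\in\{0,\dots,n\}$ is chosen. The relations do not restrict these choices.
Define
\[
w_{j,s,h}=\lfloor w_j/2^s\rfloor\bmod\pi_h,\qquad
\tau_{s,u,h}=(\lfloor\Lambda/2^s\rfloor-u)\bmod\pi_h .
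\]
All $\pi_h$ divide $\Delta_s-u$ if and only if there are quotients with
\begin{equation}\label{eq:squares}
\sum_{h=0}^b\Bigl(\sum_jw_{j,s,h}z_j-\tau_{s,u,h}-y_h\pi_h\Bigr)^2\le0 .
\end{equation}
Expanding the squares gives $(b+1)(n+2)^2$ terms of polynomially bounded absolute
value. Each term is determined by at most four quantities: the index of $(s,u)$
in $Q$, one quotient $y_h$, and two sums $\sigma_j,\sigma_{j'}$. Each of these is a
sum of nonnegative contributions of the chosen elements, and is smaller than some
$K$ polynomial in $L$ and $b$. Used as the four digits of a number in base $K$,
they form a single such sum.

Thus every term is a test, once we add a polynomially bounded constant to make it
nonnegative. We add the same constants to the right-hand side
of~\eqref{eq:squares}. The result is an instance of \AP\ with parameter $2b+2$
and size polynomial in $L$ and $b$, and Lemma~\ref{lem:penalty} applies.
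\end{proof}

In particular, for unary weights and any $t\ge2$, weighted voter bribery lies in
\W t if and only if \MC\ does.

With the objective as a second parameter, \cite[Theorem~5.9]{BEF} places
\wiw{VB}{SM} in \W2. Membership in \FPT\ or \W1 is left open there.

\begin{theorem}\label{thm:obj}
\wiw{VB}{SM} and \wiw{VB}{AM} (parameterized by the budget per issue and by the
objective) are \W1-complete. Hardness holds for $k=0$ and unit weights.
\end{theorem}

\begin{proof}
Replace each weight by $\min\{w_j,O\}$. Since weights are positive integers, a
successful bribe reaches the objective with at most $O$ of its issues. A
single-tape machine guesses an admissible sequence of $b$ coins and an increasing
list of at most $O$ issues. It verifies each listed issue by a sweep, as in
Theorem~\ref{thm:budget}, and adds up the weights in its finite control. Its size
is polynomial in $L$, $b$, and $O$, and its running time depends only on $b$
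and~$O$.

For hardness, take a graph and a clique size $\kappa\ge2$. Apply
Lemma~\ref{lem:realize} to the incidence matrix, with vertices as voters, edges as
issues of demand $2$, and $\Pi=\kappa+1$. Set $b=\kappa$ and $O=\binom\kappa2$. At
most $\kappa$ vertices span $O$ edges exactly if they form a $\kappa$-clique.
\end{proof}

The last open entries need only an observation.

\begin{proposition}\label{prop:mb}
\wiw{MB}{SM} and \wiw{MB}{AM} (parameterized by the budget per issue) are in \FPT.
\end{proposition}

\begin{proof}
The least cost of winning each single issue can be computed in polynomial time
\cite[proofs of Theorems~4.1 and~4.4]{BEF}. What remains is a knapsack instance
with $n$ items and capacity $B<n(b+1)$. Dynamic programming solves it with
$\Oh(n^2(b+1))$ arithmetic operations.
\end{proof}

\section{Approximability}
\label{sec:approx}

\textsc{Min}-\wiw{VB}{Y} asks for a successful bribe of least size, and we denote
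this size by $\opt$. Measuring cost in dollars multiplies all sizes by $n$ and
does not change approximation ratios.

\subsection{Weighted Voter Bribery is Hard to Approximate}

\begin{theorem}\label{thm:hard}
Let $\mathrm Y\in\{\mathrm{SM},\mathrm{AM}\}$, and let $f$ and $g$ be computable.
The following statements hold for \textsc{Min}-\wiw{VB}{Y}, even with $k=0$ and
unit weights.
\begin{enumerate}
\item Let $\delta(n)$ be computable and nonincreasing with limit $0$. Unless
$\FPT=\W1$, no algorithm achieves the ratio $g(\opt)\,n^{\delta(n)}$ in time
$f(\opt)L^{\Oh(1)}$.
\item Under ETH there is an absolute constant $\alpha>0$ such that, for every
sufficiently small constant $\delta>0$, no algorithm achieves the ratio
$g(\opt)\,n^\delta$ in time $f(\opt)L^{\alpha/\sqrt\delta}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a graph with $\nu$ vertices and a clique size $\kappa\ge3$, and put
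$K=\binom\kappa2$. We may assume that there are at least $K$ edges. We may also
assume that $\nu$ exceeds any given computable function of $\kappa$, since smaller
graphs can be searched exhaustively. Let
\[
\lambda=\Bigl\lfloor\frac{\log_2\nu}{\kappa+1}\Bigr\rfloor\ge1,\qquad
\theta=2^{-\lambda},\qquad \varepsilon=\theta^{\kappa+1}\ge\frac1\nu .
\]
Note that $\theta<2\nu^{-1/(\kappa+1)}$.

Alon et al.~\cite{AGHP} construct, in time polynomial in $N$ and $1/\varepsilon$,
a multiset $\Omega\subseteq\{0,1\}^N$ of size $\Oh((N/\varepsilon)^2)$ on which
every nonempty parity, written with values $\pm1$, has mean at most $\varepsilon$
in absolute value. We take $N=\nu\lambda$. Repeating $\Omega$ if necessary, we have
$\nu\le|\Omega|\le\nu^5$. Assign $\lambda$ bits to each vertex, and for
$\omega\in\Omega$ let $T_\omega$ be the set of vertices all of whose bits are zero.
The indicator of the event that certain bits are all zero is the average of all
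parities of these bits. Therefore, for every vertex set $X$,
\begin{equation}\label{eq:bias}
\bigl|\Pr\nolimits_{\omega\in\Omega}[X\subseteq T_\omega]-\theta^{|X|}\bigr|
\le\theta^{\kappa+1}.
\end{equation}

Take the edges as voters and the $n=|\Omega|$ members of $\Omega$ as issues. An edge
has gain $1$ on issue $\omega$ if it is contained in $T_\omega$, and gain $0$
otherwise. Every demand is $K$. Apply Lemma~\ref{lem:realize} with $A=1$ and
$\Pi=\nu$, use unit weights, and set $O=\lceil n\theta^\kappa/2\rceil$. The length of
the instance and the construction time are $\nu^{\Oh(1)}$, with an exponent
independent of $\kappa$.

Suppose that $X$ is a $\kappa$-clique. Paying its edges wins every issue with
$X\subseteq T_\omega$. By~\eqref{eq:bias}, these issues form a fraction of at least
$\theta^\kappa-\theta^{\kappa+1}\ge\theta^\kappa/2$. Hence $\opt\le K$.

Suppose that there is no $\kappa$-clique. Then any $K$ edges have at least
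$\kappa+1$ endpoints. Consider a bribe of size at most
\[
s=\tfrac14\,\nu^{1/(\kappa+1)^2}.
\]
The edges it pays have at most $2s$ endpoints, and it can win $\omega$ only if
$T_\omega$ contains $\kappa+1$ of them. By~\eqref{eq:bias}, the fraction of issues
won is at most
\[
(2s)^{\kappa+1}\cdot2\theta^{\kappa+1}
=2^{-\kappa}\,\nu^{1/(\kappa+1)}\theta\cdot\theta^\kappa<\theta^\kappa/4 .
\]
Hence $\opt>s$.

Now run an approximation algorithm for the time it is allowed when $\opt\le K$,
and accept if it returns a successful bribe of size at most $s$. This decides
whether there is a $\kappa$-clique, provided that
\begin{equation}\label{eq:gap}
K\,g(K)\,\nu^{5\delta(\nu)}\le s .
\end{equation}
In the first part, \eqref{eq:gap} holds for all $\nu$ beyond a computable function
of $\kappa$, so \textsc{Clique} would be in \FPT. In the second part, choose
$\kappa=\lfloor(10\delta)^{-1/2}\rfloor-1$. Then $5\delta\le1/(2(\kappa+1)^2)$, so
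\eqref{eq:gap} holds for large $\nu$. The total time is $\nu^{\Oh(1+\alpha\kappa)}$,
which contradicts (E2) if $\alpha$ and $\delta$ are small enough.
\end{proof}

In particular, there is no polynomial-time logarithmic approximation unless
$\FPT=\W1$.

\subsection{Approximation Within Every Fixed Power of the Number of Issues}

The first part of Theorem~\ref{thm:hard} does not extend to any constant
$\delta>0$, even with binary weights and unbounded discretization level.

\begin{theorem}\label{thm:alg}
For every integer $d\ge1$, \textsc{Min}-\wiw{VB}{SM} and \textsc{Min}-\wiw{VB}{AM}
can be approximated deterministically in time $L^{\Oh(d)}$ within a factor of
\[
\Oh\bigl(r^{d+4}\,n^{2/d}\log(n+1)\bigr),
\]
where $r\le\opt$ is the number of voters paid by an optimal bribe. The hidden
constants are absolute.
\end{theorem}

For fixed $\delta\in(0,1]$, the choice $d=\lceil3/\delta\rceil$ gives the factor
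$\Oh(\opt^{\Oh(1/\delta)}n^\delta)$ in time $L^{\Oh(1/\delta)}$.

We first treat the case where each voter is either bought or not. Let gains
$a_{i,j}\in\N$ and demands $D_j$ be given. A set $S$ of voters \emph{wins} issue $j$
if $\sum_{i\in S}a_{i,j}\ge D_j$. Fix $1\le r\le m$, and put
\[
\rho=\lceil n^{1/d}\rceil,\qquad q=2r\rho,\qquad K=4qr^d=8r^{d+1}\rho .
\]
The procedure in Figure~\ref{fig:step} uses a dichotomy. If a voter of the
optimal solution helps on few issues, then restricting attention to these issues
makes the optimal solution easier to find. If that voter helps on many issues,
then a greedy purchase either includes the voter or wins much weight anyway.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.92\textwidth}{
\textbf{Input:} A set $S$ of voters, a set $J_0$ of issues not won by $S$, and
positive weights $\mu$ on $J_0$.

\smallskip
A \emph{state} is a pair $(U,J)$, initially $(S,J_0)$. In a given state, a voter
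$i\notin U$ \emph{helps} the issues in
\[
H_i=\Bigl\{j\in J:\ a_{i,j}\ge\frac1r\Bigl(D_j-\sum_{u\in U}a_{u,j}\Bigr)\Bigr\}.
\]
There are two kinds of moves.
\begin{enumerate}
\item \emph{Purchase.} Add to $U$ the $2rq$ voters $i\notin U$ with the largest
$\mu(H_i)$, or all remaining voters if there are fewer. Break ties by index.
Delete from $J$ the issues that $U$ now wins.
\item \emph{Restriction to a voter $i\notin U$.} Replace $J$ by $H_i$.
\end{enumerate}
Try every sequence of at most $r$ purchases and at most $d$ restrictions. Return a
resulting set $U$ that wins the largest weight within $J_0$.}}
\caption{The procedure of Lemma~\ref{lem:step}}
\label{fig:step}
\end{figure}

\begin{lemma}\label{lem:step}
The procedure in Figure~\ref{fig:step} runs in time $L^{\Oh(d)}$ and adds at most
$4r^3\rho$ voters to $S$. Suppose that $h>0$, that $\mu(J_0)\le nh$, and that some
set $S^*$ of at most $r$ voters wins weight at least $h$ within $J_0$. Then the
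returned set wins weight at least $h/K$ within $J_0$.
\end{lemma}

\begin{proof}
A sequence is specified by at most $d$ voters and by the lengths of at most $d+1$
runs of purchases. This gives the running time. The purchases add at most
$r\cdot2rq=4r^3\rho$ voters.

Assume that every sequence tried wins weight less than $h/K$ within $J_0$. In any
state, let $J^*$ be the set of issues in $J$ that $S^*$ wins. We build a sequence in
which every purchase adds a new member of $S^*$ to $U$, and in which, after $e$
restrictions,
\begin{equation}\label{eq:inv}
\mu(J^*)\ge\frac h{r^e}-y,\qquad \mu(J)\le\frac{nh}{q^e}.
\end{equation}
Here $y$ is the total weight deleted by purchases so far, and the second
inequality is strict if $e\ge1$. The empty sequence has these properties. We show
that any tried sequence with these properties extends to a longer one. This is a
contradiction, as the length is at most $r+d$.

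By assumption $y<h/K\le h/(2r^d)$, so
\begin{equation}\label{eq:large}
\mu(J)\ge\mu(J^*)\ge\frac h{2r^d}.
\end{equation}
If $e=d$, then $\mu(J)<nh/(2r\rho)^d\le h/(2r^d)$, contrary to~\eqref{eq:large}. So a
further restriction is allowed. Moreover, $J^*$ is nonempty, and its issues are won
by $S^*$ but not by $U$. Thus $S^*\not\subseteq U$, so fewer than $r$ purchases have
been made, and a further purchase is allowed too.

On each issue of $J^*$, the at most $r$ voters of $S^*\setminus U$ together supply
the remaining demand, so one of them helps that issue. Hence some
$i^*\in S^*\setminus U$ satisfies $\mu(H_{i^*}\cap J^*)\ge\mu(J^*)/r$.

If $\mu(H_{i^*})<\mu(J)/q$, restrict to $i^*$. This preserves~\eqref{eq:inv}, with $e$
increased by one.

Otherwise make a purchase, which also preserves~\eqref{eq:inv}. We must show that
it includes $i^*$. If it does not, then it buys exactly $2rq$ voters, each with
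$\mu(H_i)\ge\mu(J)/q$, where $J$ and $H_i$ refer to the state before the purchase.
The sum of these values $\mu(H_i)$ is at least $2r\mu(J)$. Issues helped by fewer
than $r$ of the new voters contribute at most $r\mu(J)$ to this sum. Every other
issue of $J$ is now won, and is counted at most $2rq$ times. By~\eqref{eq:large},
the weight won is at least
\[
\frac{r\mu(J)}{2rq}\ge\frac h{4qr^d}=\frac hK ,
\]
contrary to our assumption. So the purchase includes $i^*$, as required.
\end{proof}

Applying the lemma repeatedly would give a number of rounds that depends on the
weights. We avoid this by guessing the heaviest issue that an optimal solution
loses.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
If the zero bribe is successful, return it. Otherwise fix an optimal bribe. Let
$S^*$ be the set of voters it pays, let $r=|S^*|$, and let $\beta\le\opt$ be its
largest entry. By optimality, $\beta$ occurs in the cost matrix. The algorithm tries
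all values of $r$ and $\beta$, and we analyze the correct ones.

Set $a_{i,j}=g_{i,j}(\beta)$. A set $S$ of voters stands for the bribe that gives
$\beta$ to each member of $S$. This bribe has size at most $|S|\cdot\opt$. Since gains
are nondecreasing, the set $S^*$ wins weight at least $O$.

Discard the issues that no set of $r$ voters wins; this is tested by summing the
$r$ largest gains. Number the remaining issues $1,\dots,n'$ by nonincreasing weight.
Let $j_0$ be the first issue that $S^*$ does not win, or $j_0=n'+1$ if there is none.
The algorithm also tries all values of $j_0$. Put $T=K(\lceil\ln n\rceil+1)$, so that
$(1-1/K)^T<1/n$. Starting from $S=\emptyset$, proceed in three phases.
\begin{enumerate}
\item While the set $J_0$ of issues $j<j_0$ not won by $S$ is nonempty, enlarge $S$ by
Lemma~\ref{lem:step} with unit weights. Since $S^*$ wins all of $J_0$, the lemma
applies with $h=|J_0|$. Each round multiplies $|J_0|$ by at most $1-1/K$, so there
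are at most $T$ rounds. If $j_0=n'+1$, we are done.

\item Let $R$ be $O$ minus the weight of the issues other than $j_0$ that $S$ wins.
While $R>w_{j_0}$, enlarge $S$ by Lemma~\ref{lem:step}, with $\mu=w$ and with $J_0$ the
set of issues $j>j_0$ not yet won. The set $S^*$ reaches the objective without $j_0$,
and $S$ wins all earlier issues. So $S^*$ wins weight at least $R$ within $J_0$, and
\[
R\le\mu(J_0)\le nw_{j_0}<nR .
\]
The lemma thus applies with $h=R$. Each round multiplies $R$ by at most $1-1/K$, and
initially $R\le nw_{j_0}$. Again there are at most $T$ rounds.

\item Add at most $r$ voters that win $j_0$. Since $R\le w_{j_0}$, the set $S$ now reaches
the objective.
\end{enumerate}
In total,
\[
|S|\le2T\cdot4r^3\rho+r=\Oh\bigl(r^{d+4}n^{2/d}\log(n+1)\bigr).
\]
For every guess we stop each loop after $T$ rounds, and we return the smallest
successful bribe found over all guesses. As $T\le L^{\Oh(d)}$, the running time is
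$L^{\Oh(d)}$.
\end{proof}

\section{Conclusions}

The effect of an unbounded discretization level depends on the parameter. For
the budget per issue, unweighted voter bribery is \W2-complete under both
criteria. For the total budget, strict majority is fixed-parameter tractable,
whereas average majority is \W1-complete. With issue weights, and up to factors
depending on the optimal budget per issue, every fixed power of $n$ is an
achievable ratio, while subpolynomial ratios are excluded in the sense of
Theorem~\ref{thm:hard} unless $\FPT=\W1$.

Three questions remain. We have not placed weighted voter bribery, parameterized
by the budget per issue alone, in any class \W t; for unary weights,
Theorem~\ref{thm:mc} shows that this is the same as the corresponding question for
\MC. We do not know whether the reduction for binary weights can be derandomized.
Finally, under ETH, the exponent needed for the ratio $g(\opt)\,n^\delta$ lies
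between $\Omega(1/\sqrt\delta)$ and $\Oh(1/\delta)$, and its true order is open.

\end{document}
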